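# Temporal Starvation in CSMA Networks with Non-Exponential Backoff and Transmission Times

Claude

*Autonomous unpublished manuscript*

*Abstract*— Kai and Liew showed that a CSMA network with exponential backoff and transmission times needs mean time $\beta\rho^d+o(\rho^d)$ to leave a trap of depth $d$ from any of its states, as the access intensity $\rho$ grows. We extend this theorem to non-exponential times on every finite contention graph. We assume that both times have finite means, that the law of the transmission time has an absolutely continuous component, and that at least one of the two laws has a density. If the initial timers have a density with respect to their equilibrium law, the exit time is asymptotically exponential with scale $\beta\rho^d/\theta$, for a constant $\theta\in(0,1]$. Under an entropy condition and a first-moment condition on the initial timers, its mean is $\beta\rho^d/\theta+o(\rho^d)$. Under these assumptions, $\theta=1$ if and only if the transmission time has no atom. With constant transmission times, an example shows that even the exponent $d$ can be wrong.

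## I. INTRODUCTION

A link in a carrier-sense multiple-access (CSMA) network can have a good long-run throughput and still be denied the channel for long periods. Kai and Liew [1] call this *temporal starvation* and trace it to *traps*: sets of states that the network leaves only when several active links fall silent together.

Their main theorem concerns the limit in which the ratio $\rho$ of mean transmission time to mean backoff time is large. From every state of a trap of depth $d$, the mean exit time is

$$\beta\rho^d+o(\rho^d),\tag{1}$$

where $\beta$ is found by counting states. The proof uses a finite Markov chain, so it requires exponential backoff and transmission times.

Practical protocols use neither. For general distributions, [1] shows that the duration of a trap, averaged over all visits, depends only on the two means. That result does not determine the exit time from a given state, nor the distribution of the duration.

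This paper makes two contributions.

1. We determine the limit law and the mean of the exit time from every state of every trap (Theorem 1). We require a transmission time with an absolutely continuous component, a density for at least one of the two times, and initial timers as specified in Section IV-B. In particular, if the transmission time has a density, then (1) holds for *every* backoff law with finite mean.

2. We identify when (1) fails. Under the same assumptions, it holds if and only if the transmission time has no atom. An atom strictly increases the constant in every trap (Theorem 2). For a three-link network we compute the new constant in a family of examples, and show that constant transmission times can change the order from $\rho$ to $\rho^2$ (Theorem 3).

**Related Work**

Insensitivity of the equilibrium distribution is proved in [2], [3]. The transient theory has since been developed for exponential times. It includes means and limit laws on complete partite graphs [4], exponents and exponential laws on grids [5], sharp constants on bipartite graphs under isoperimetric hypotheses [6], and exponents for multi-channel networks on general graphs [7]. To our knowledge, none of these transient results has been extended to general timers.

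Classical criteria for exponential hitting times rely on regeneration or on quick returns to a reference state [8], [9]. Here all timers have memory and some stay frozen for long periods, so no such state is at hand. The closest non-exponential results we know concern highly reliable repairable systems [10], [11], which do not have the mutual freezing of CSMA.

We borrow the strategy of showing that resolvents are nearly constant on a trap from Landim, Marcondes and Seo [12]. The constant $\theta$ is an extremal index in the sense of [13]. Our use of stationarity to connect entrance and equilibrium starts parallels [14].

Section II gives an informal overview. Sections III and IV define the model and the traps, Section V states the results, and Section VI concludes. The theorems are proved in the appendices.

## II. MOTIVATIONS AND QUALITATIVE OVERVIEW

Consider three links in a row. The middle link is blocked until both outer links are in backoff together. A backoff lasts a time of order $1/\rho$, so two transmissions must end almost simultaneously.

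If packet lengths have a density, a near coincidence is forgotten after the next packet. If one length has positive probability, both links may use it next, and the coincidence repeats. Exits then come in clusters. Since their long-run rate is fixed by the means, the wait for the first exit is longer. If all packets have the same length, only the backoffs change the relative phase of the two links, and the phase must diffuse to zero.

In a general trap, links also replace one another and pass through smaller traps. We do not follow these paths. Instead, we use stationarity to bound the squared jumps of a discounted exit time. We then show that this one bound controls its dependence on the state and on the timers.

## III. SYSTEM MODEL

### A. The ICN model

We use the ideal CSMA network (ICN) of [1], [2], with a fixed contention graph on $N$ links. A *state* $s$ is an independent set of active links. Write $s+j$ for $s\cup\{j\}$, and let $U(s)$ be the set of idle links with no active neighbor.

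Let $F$ and $G$ be laws on $(0,\infty)$ with mean one and tails $\bar F$ and $\bar G$. A transmission has length $T\sim G$. When it ends, the link draws a backoff $B\sim F$. The backoff runs down at speed $\rho\ge1$ while the link is in $U(s)$, and is frozen otherwise. When it reaches zero, the link transmits. All draws are independent, and ties are broken in a fixed order.

The process $X_t=(S_t,q_t,z_t)$ is Markov. Here $S_t$ is the state and $q_i$ is the remaining transmission time of an active link. For an idle link, $z_i=(a_i,r_i)$ records the elapsed and remaining parts of $B$.

We call $G$ *non-singular* if its absolutely continuous part is nonzero. Our main assumption is:

**(A)** $G$ is non-singular, and at least one of $F$ and $G$ has a density.

### B. Equilibrium analysis

Let $\Lambda$ be the joint law of age and residual life in a stationary renewal process with law $F$. We also write $\Lambda$ for products of this law. For an integer $l$, fixed in Section IV, put

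$$\nu_s(dq,dz)=\prod_{i\in s}\bar G(q_i)\,dq_i\ \Lambda(dz),\qquad \pi=\sum_s\rho^{|s|-l}\nu_s .$$

We do not normalize $\pi$ or $E_\pi$. Let $\pi^j$ be the restriction of $\pi$ to states containing $j$, with $q_j$ integrated out. Let $\check z$ be $z$ with elapsed and remaining parts exchanged.

The following facts are essentially those of [2]. We include a short proof for general laws.

***Lemma 1:*** The measure $\pi$ is invariant, and the stationary process has no ties. Moreover:

(a) The starts of link $j$, and also its ends, have intensity $\pi^j(dy)\,dt$, where $y$ consists of the state with $j$ active and the other timers.

(b) If $j$ is held active forever, $\pi^j$ is invariant for the other coordinates.

(c) Apart from values at transition times, $(S_{-t},\check z_{-t})_t$ has the same law as $(S_t,z_t)_t$.

***Proof:*** Give each link an independent stationary two-sided sequence of alternating intervals with laws $F$ and $G$. The positions of the links along their sequences form a point of $\mathbb R^N$. The sequences cut $\mathbb R^N$ into boxes, each labelled by a set of active links.

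In a box with feasible label $s$, the velocity is $1$ on $s$, $\rho$ on $U(s)$, and $0$ elsewhere. Give this box the density $\rho^{|s|-l}$. No flux enters an infeasible box, and on a face between labels $s$ and $s+j$ the flux is $\rho^{|s|+1-l}$ on both sides. So the motion preserves this measure, and almost every orbit avoids the intersections of faces. Reflecting all sequences reverses the motion.

The law of the sequences is invariant under translations and reflection. Averaging over it gives invariance, (a) and (c). For (b), apply invariance to the graph without $j$ and its neighbors. □

## IV. TRAPS AND INITIAL CONDITIONS

### A. Definition of traps

Join $s$ to $s+j$ whenever $j\in U(s)$, and fix $l\ge1$. Following [1], a *trap* $Tr$ is a connected component of $\{s:|s|\ge l\}$ whose *depth* $d=\max_{s\in Tr}|s|-l$ is at least one. In particular, a state of $Tr$ with $U(s)=\emptyset$ has more than $l$ links. Put

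$$A_n=\{s\in Tr:|s|=n\},\qquad \Phi=l|A_l|,\qquad \beta=\frac{|A_{l+d}|}{\Phi},$$

and let $\tau=\inf\{t:S_t\notin Tr\}$.

### B. Initial conditions

A state alone does not specify the timers. An *initial law at $s$* is a probability measure $\mu=w\nu_s$, where $w$ is a function of the remaining times $(q,r)$ that does not depend on $\rho$. We call it *admissible* if

$$E_\mu\log^+w<\infty\qquad\text{and}\qquad E_\mu q_i<\infty\quad(i\in s).$$

Equilibrium timers ($w=1$) are admissible when $G$ has finite variance. Freshly drawn timers are admissible whenever $F$ and $G$ have bounded densities, because $\log(1/\bar G(T))$ and $\log(1/\bar F(B))$ then have mean one.

By Lemma 1(a), the stationary process enters $Tr$ at rate $\Phi$, with the following *entrance law* $\eta$. A pair $(s,i)$ with $i\in s\in A_l$ is chosen uniformly, $q_i$ has law $G$, and all other timers are independent and in equilibrium.

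### C. The probability of a long visit

Let $K$ be the number of transitions up to and including the exit. Define

$$\theta_n=\lim_{\rho\to\infty}P_\eta(K>n),\qquad \theta=\lim_{n\to\infty}\theta_n .\tag{2}$$

To see that the first limit exists, fix all draws and initial timers. By induction, each candidate time for the next transition has the form $u+v/\rho$ for large $\rho$. The order of the first $n$ transitions is therefore eventually constant, and bounded convergence applies. The second limit is monotone.

## V. ANALYSIS OF TRAP DURATION

### A. The first passage time from a state within a trap to the outside

***Theorem 1:*** Assume (A), and let $Tr$ be any trap. Then $\theta>0$, and the following hold as $\rho\to\infty$, for every $s\in Tr$ and $t>0$.

(i) For every initial law $\mu$ at $s$, $\ P_\mu(\tau>t\beta\rho^d)\to e^{-\theta t}$.

(ii) For every admissible initial law $\mu$ at $s$,

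$$E_\mu\tau=\frac{\beta}{\theta}\,\rho^d+o(\rho^d).\tag{3}$$

(iii) For the entrance law, $P_\eta(\tau>t\beta\rho^d)\to\theta e^{-\theta t}$.

***Proof:*** See Appendix A.

The limit law in (iii) has mean one for every $\theta$. This explains why the visit average studied in [1] does not detect $\theta$.

### B. Dependence on the distributions of the backoff and transmission times

***Theorem 2:*** Let $Tr$ be any trap. If $G$ has no atom, then $\theta=1$. If $G$ has an atom and $F$ is not a point mass, then $\theta<1$. Consequently, under (A) and for admissible initial laws, (1) holds if and only if $G$ has no atom.

***Proof:*** See Appendix B.

Taking $F$ and $G$ exponential recovers Theorem 1 of [1].

### C. The three-link network

For the path $1-2-3$, the set $\{\{1\},\{3\},\{1,3\}\}$ is a trap with $l=d=1$. Formula (1) predicts a mean exit time asymptotic to $\rho/2$.

***Theorem 3:*** Consider this trap.

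(a) If $F$ is exponential and $G$ is non-singular with exactly one atom, of mass $p$, then $\theta=\sqrt{1-p^2}$.

(b) Suppose that all transmissions have length one and that $F$ has bounded support and variance $\sigma^2>0$. From the state $\{1,3\}$ with equilibrium timers,

$$E\tau=\frac{\rho^2}{12\sigma^2}+O(\rho).$$

***Proof:*** See Appendix C.

Part (b) shows that non-singularity of $G$ cannot be dropped from Theorem 1, even when $F$ has a density.

## VI. CONCLUSION

Under (A), the depth of a trap still fixes the exponent of its duration, and the exit time is asymptotically exponential. The constant of [1] is correct exactly when no packet length has positive probability. Otherwise it underestimates the duration. We have not treated general traps when $G$ is purely singular, or when neither law has a density.

## REFERENCES

[1] C. H. Kai and S. C. Liew, "Temporal starvation in CSMA wireless networks," arXiv:1009.3415, 2010.

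[2] S. C. Liew, C. Kai, J. Leung and B. Wong, "Back-of-the-envelope computation of throughput distributions in CSMA wireless networks," *IEEE Trans. Mobile Computing*, 2010; arXiv:0712.1854.

[3] P. M. van de Ven, S. C. Borst, J. S. H. van Leeuwaarden and A. Proutière, "Insensitivity and stability of random-access networks," *Performance Evaluation*, vol. 67, 2010.

[4] A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden, "Slow transitions, slow mixing and starvation in dense random-access networks," arXiv:1403.3325.

[5] F. R. Nardi, A. Zocca and S. C. Borst, "Hitting times asymptotics for hard-core interactions on grids," arXiv:1503.06757.

[6] F. den Hollander, F. R. Nardi and S. Taati, "Metastability of hard-core dynamics on bipartite graphs," arXiv:1710.10232.

[7] A. Zocca, "Temporal starvation in multi-channel CSMA networks: an analytical framework," arXiv:1808.03602.

[8] J. Keilson, *Markov Chain Models: Rarity and Exponentiality*, Springer, 1979.

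[9] R. Fernandez, F. Manzo, F. R. Nardi and E. Scoppola, "Asymptotically exponential hitting times and metastability: a pathwise approach without reversibility," arXiv:1406.2637.

[10] I. N. Kovalenko, "A non-regenerative model of a redundant repairable system: bounds for the unavailability and asymptotical insensitivity to the lifetime distribution," *J. Appl. Math. Stochastic Anal.*, vol. 9, 1996.

[11] T. Aven and U. Jensen, *Stochastic Models in Reliability*, Springer, 1999.

[12] C. Landim, D. Marcondes and I. Seo, "A resolvent approach to metastability," arXiv:2102.00998.

[13] M. R. Leadbetter, "Extremes and local dependence in stationary sequences," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[14] N. Haydn, Y. Lacroix and S. Vaienti, "Hitting and return times in ergodic dynamical systems," *Ann. Probab.*, vol. 33, 2005.

[15] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003, Chapters VI–VII.

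## APPENDIX A: PROOF OF THEOREM 1

The proof has six steps.

**Step 1:** We bound the squared jumps of a resolvent $h$ of the process killed at $\tau$.

**Step 2:** We use this bound to control the dependence of $h$ on the transmission timers.

**Step 3:** We control the change of $h$ as the backoff timers run.

**Step 4:** We compare $h$ across the states of the trap.

**Step 5:** We prove the uniform integrability needed for (3).

**Step 6:** We identify the limit.

Steps 1–5 use only the non-singularity of $G$. Constants $C$ depend only on the graph, $F$ and $G$, and on any parameters shown as subscripts. We write $\bar\pi=\pi(\cdot\mid Tr)$.

### 1. Resolvents and their energy

Let $0<\epsilon\le1$. Let $\chi$ and $f$ be measurable functions with values in $[0,1]$, with $f=0$ off the trap. Define

$$h(x)=Rf(x)=E_x\int_0^\tau\epsilon\chi(X_t)f(X_t)\,e^{-\epsilon\int_0^t\chi(X_u)du}\,dt,\qquad k=\epsilon\chi(f-h).$$

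Both functions vanish off the trap. If a timer of $x$ is zero, the pending transition is made at once.

By the Markov property, $h(X_t)$ has derivative $-k(X_t)$ between transitions. It has no jump at an exit. At an *internal* transition, meaning one between two states of $Tr$, its jump has mean zero given the past. Indeed, the value before the jump is the average, over the new draw, of the value after it.

Define the *energy*

$$\mathcal E=E_\pi\sum_{0<t\le1}\big(h(X_t)-h(X_{t-})\big)^2+\pi(k^2).$$

The expected changes of $h(X_t)$ and $h(X_t)^2$ over $[0,1]$ are zero. Hence

$$\pi(k)=\Phi\,\eta(h),\qquad \mathcal E=\pi(2hk+k^2)\le\epsilon\,\pi(\chi f^2).\tag{A1}$$

For the second identity, write a jump of $h^2$ as $2h(X_{t-})\Delta h+(\Delta h)^2$. The first term has mean zero at internal transitions and vanishes at all others. The inequality follows from $2hk+k^2\le\epsilon\chi(f^2-h^2)$.

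### 2. The transmission timers

Let $m$ be the probability measure with density proportional to $\bar G^3$. Put

$$m_s=m^{\otimes s}\otimes\Lambda,\qquad H_s(z)=\int h(s,q,z)\,m^{\otimes s}(dq).$$

Then $m_s\le C\nu_s$ and $\nu_s\ll m_s$.

For a link $j$, let $y$ denote all coordinates except its timer, as in Lemma 1(a). Write $h_r(y)$ for the value of $h$ when $q_j=r$. Let $\psi_j(y)$ be the value of $h$ just before $j$ starts. It equals $\int h_T(y)\,G(dT)$ if the start is internal, and zero otherwise.

***Lemma 2:*** Let $s\in Tr$ and $j\in s$. Each of the functions $h$, $\psi_j$ and $h|_{q_j=0}$ is within squared $L^2(m_s)$ distance $C\rho^{l-|s|}\mathcal E$ of $H_s$.

***Proof:*** Write $\psi=\psi_j$. Let $(Y_t)_{t\in\mathbb R}$ be the stationary process with $j$ held active and marginal $\pi^j$. Let $\|\cdot\|$ be the $L^2$ norm on its path space. By Lemma 1, a transmission of $j$, seen from its start, is the path $(Y_t,T-t)$ with $T\sim G$ independent of $Y$. Put

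$$\xi=\sup_{0\le t<T}|h_{T-t}(Y_t)-\psi(Y_0)|,$$

and let $\Xi(T)=\|\xi\|$ for fixed $T$. We first show that

$$\int\frac{\Xi(T)^2}{1+T}\,G(dT)\le C\mathcal E.\tag{A2}$$

Let $M$ be the running sum of the internal jumps of $h$ during the transmission, including the jump at its start if that is internal. Since $h\ge0$ and $h$ is zero at exits, splitting the path at its first exit and last entrance gives

$$\xi\le2\max|M|+(\text{largest entrance jump})+\int_0^T|k|\,dt .$$

Whether a transition belongs to a given transmission is known just before it occurs. Doob's inequality therefore bounds $E\max M^2$ by four times the expected sum of the squared internal jumps. Also $(\int_0^T|k|)^2\le T\int_0^Tk^2$.

Now sum over the transmissions of $j$ that start in $(0,1]$. Transmissions of one link are disjoint, so by stationarity their squared jumps and integrals of $k^2$ have expected total at most $\mathcal E$. This proves (A2).

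Stationarity of $Y$ gives, for $0\le r\le T$,

$$\|h_r(Y_0)-\psi(Y_{r-T})\|\le\Xi(T).\tag{A3}$$

We next use Steinhaus's difference-set argument. By non-singularity and the Lebesgue density theorem, there is a bounded interval $I$ such that the absolutely continuous part of $G$ has density bounded below on 90% of $I$. By (A2) and Markov's inequality, $\Xi\le C\sqrt{\mathcal E}$ on a set $J$ filling 80% of $I$.

Every $t$ with $|t|\le|I|/2$ is then a difference of two points of $J$. Apply (A3) with $r=0$ to both points to get $\|\psi(Y_t)-\psi(Y_0)\|\le C\sqrt{\mathcal E}$. By the triangle inequality,

$$\|\psi(Y_t)-\psi(Y_0)\|\le C(1+|t|)\sqrt{\mathcal E}\qquad\text{for all }t.$$

Substituting this into (A3) gives

$$\|h_r(Y_0)-\psi(Y_0)\|^2\le2\,\Xi(T)^2+C(1+T)^2\mathcal E,\qquad0\le r\le T.\tag{A4}$$

With $T\in J$, this yields $\|h_0(Y_0)-\psi(Y_0)\|^2\le C\mathcal E$.

Next, integrate (A4) against $(1+T)^{-2}1_{\{r<T\}}\,dr\,G(dT)$. By (A2) and $ET=1$, the right side is at most $C\mathcal E$. Hölder's inequality gives $\bar G(r)^3\le4E[(1+T)^{-2};T>r]$. Therefore

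$$\int\bar G(r)^3\,\|h_r(Y_0)-\psi(Y_0)\|^2\,dr\le C\mathcal E .$$

The state $s$ has weight $\rho^{|s|-l}$ in $\pi^j$. So both $h$ and $h|_{q_j=0}$ are within squared $L^2(m_s)$ distance $C\rho^{l-|s|}\mathcal E$ of $\psi_j$. Since $\psi_j$ does not depend on $q_j$, the Efron–Stein inequality gives

$$m_s\big((h-H_s)^2\big)\le\sum_{j\in s}m_s\big((h-\psi_j)^2\big).$$

The lemma follows. □

### 3. The backoff timers

Fix $s\in Tr$, and draw $(q,z(0))$ from $m_s$. Define an auxiliary process $z(u)$ in which the timers of $U(s)$ run at unit speed and are redrawn as soon as they expire. The other backoff timers stay fixed.

The expiry times form independent stationary renewal processes of rate one. For $L\ge1$, let $\omega_j$ be the set of expiry times of link $j$ in $(0,L]$. When evaluating $H_{s+j}(z)$, we ignore $z_j$.

***Lemma 3:*** For $j\in U(s)$,

$$E\Big[1_{\{\min_iq_i>L/\rho\}}\sum_{u\in\omega_j}\big(h(s,q,z(0))-H_{s+j}(z(u))\big)^2\Big]\le\frac{C_L\mathcal E}{\rho}.$$

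***Proof:*** On the indicated event, put $\gamma(u)=h(s,q-u/\rho,z(u))$. Between expiry times, $\gamma'=-k/\rho$. At an expiry time $u$ of link $i$, put

$$D(u)=|\gamma(u-)-H_{s+i}(z(u))|+|\gamma(u)-H_{s+i}(z(u))|.$$

Here $\gamma(u-)=\psi_i$, so $D(u)$ is a function of $(q-u/\rho,z(u))$. Also, $\gamma(u)$ differs from the value of $h$ in state $s+i$ with $q_i=0$ by the jump at an end of $i$. In the stationary network, such ends have rate $\rho^{|s|+1-l}\ge\rho$.

By Lemma 2 for $s+i$ and the definition of $\mathcal E$, the mean of $D(u)^2$ on the indicated event, given an expiry of $i$ at $u$, is at most $C\mathcal E/\rho$. The shift of $q$ does no harm, because $m$ has a non-increasing density.

Let $n$ be the total number of expiries in $(0,L]$. By the Cauchy–Schwarz inequality, the sum in the lemma is at most

$$2n^2\sum_uD(u)^2+2nL\rho^{-2}\int_0^Lk^2\,du ,$$

where the first sum runs over all these expiries.

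Given $z(u)$, the renewal intervals before and after the current ones are independent with law $F$. Renewal counts on bounded intervals have finite second moments, so

$$E[n^2\mid z(u)]\le C_L.\tag{A5}$$

This holds both for fixed $u$ and given an expiry at $u$. Campbell's formula now bounds the mean of the first term by $C_L\mathcal E/\rho$. The mean of the second is at most $C_L\rho^{-2}\pi(k^2)$. □

### 4. Comparison of the states of a trap

***Lemma 4:*** (a) There is a constant $C_0\ge1$, independent of $\epsilon$, $\chi$ and $f$, such that $\sum_{s\in Tr}m_s(h^2)\le C_0\mathcal E$ for all large $\rho$.

(b) Let $\epsilon=\lambda\rho^{-d}$ with $\lambda$ fixed, and let $\varphi:[0,1]\to[0,1]$ be 1-Lipschitz. Both $f$ and $\varphi$ may depend on $\rho$. For every $s\in Tr$ and every fixed probability measure $\alpha\ll m^{\otimes s}$,

$$\int\varphi(h(s,q,z))\,\alpha(dq)\Lambda(dz)=\bar\pi(\varphi(h))+o(1).$$

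***Proof:*** (a) If $|s|=l$, then $\psi_j=0$, so Lemma 2 gives $m_s(h^2)\le C\mathcal E$. Every other state of $Tr$ has the form $s+j$ with $s\in Tr$.

Apply Lemma 3 with $L=1$. The event in it is independent of $z(\cdot)$ and has probability at least $1/2$ for large $\rho$. Campbell's formula and (A5) give

$$\Lambda(H_{s+j}^2)=E\sum_{u\in\omega_j}H_{s+j}(z(u))^2\le C\,m_s(h^2)+C\mathcal E .$$

Lemma 2 and induction on $|s|$ finish the proof.

(b) By (A1), $\mathcal E\le\lambda|Tr|$. By approximation in total variation, we may assume that $\alpha$ has a bounded density with respect to $m^{\otimes s}$. Call the integral $I_s(\alpha)$.

If $|s|>l$, Lemma 2 gives $I_s(\alpha)=\Lambda(\varphi(H_s))+o(1)$. For any $s\in Tr$ and $j\in U(s)$, Lemma 3 and Campbell's formula give

$$\limsup_{\rho\to\infty}\big|I_s(\alpha)-\Lambda(\varphi(H_{s+j}))\big|\le E\Big|\frac{|\omega_j|}{L}-1\Big|.$$

The right side tends to zero as $L\to\infty$, by the law of large numbers for renewal processes. Since $Tr$ is connected, any two of the numbers $I_s(\alpha)$ differ by $o(1)$. Finally, $\bar\pi(\varphi(h))$ is a convex combination of such numbers. □

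### 5. Uniform integrability

***Lemma 5:*** Let $\mu$ be admissible and $\delta>0$. There are random variables $0\le\tau'\le\tau$ such that $\tau'/\rho^d$ is uniformly integrable under $P_\mu$ for large $\rho$, and

$$E_\mu\tau\le(1+\delta)E_\mu\tau'+O(1).$$

***Proof:*** Take $\chi=\prod_{i\in s}\bar G(q_i)^2$ and $\epsilon=\rho^{-d}/(4C_0)$. Since $\chi\nu_s\le m_s$, (A1) and Lemma 4(a) give

$$\sum_{s\in Tr}m_s\big((Rf)^2\big)\le\frac14\sum_{s\in Tr}m_s(f^2).$$

Put $W=\frac\epsilon2\int_0^\tau\chi(X_t)\,dt$. Given the path, let $\mathcal N$ be Poisson with mean $2W$. Then $R^n1_{Tr}(x)=P_x(\mathcal N\ge n)$, so

$$E_{m_s}e^W=E_{m_s}(3/2)^{\mathcal N}\le\sum_{n\ge0}(3/2)^n\,2^{-n}|Tr|^{1/2}\le C.\tag{A6}$$

Let $w'=d\mu/dm_s$. Then $\log^+w'\le\log^+w+2\sum_i\log(1/\bar G(q_i))$. Young's inequality gives

$$w\log\frac1{\bar G(q_i)}\le wq_i+w\log^+w+\frac{e^{-q_i}}{\bar G(q_i)},$$

and the right side is $\nu_s$-integrable. Hence $E_\mu\log^+w'<\infty$. Splitting according to whether $w'\ge e^{W/2}$, we obtain for $a>0$

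$$E_\mu[W;W>a]\le E_\mu[2\log w';\,2\log w'>a]+E_{m_s}[We^{W/2};W>a].$$

By (A6), $W$ is uniformly integrable under $P_\mu$.

Choose $b$ with $\bar G(b)>0$, and let $\tau'$ be the time before $\tau$ during which all $q_i\le b$. Then $\tau'\le2W/(\epsilon\bar G(b)^{2N})$, so $\tau'/\rho^d$ is uniformly integrable.

Put $\delta_b=E(T-b)^+$, and let $n_i$ count the transmissions that link $i$ starts before $\tau\wedge t$. Their lengths, each truncated at $b$, sum to at most $\tau\wedge t+b$. Wald's identity gives $(1-\delta_b)E_\mu n_i\le E_\mu(\tau\wedge t)+b$.

A transmission of length $T$ has $q_i>b$ for a time $(T-b)^+$. A second use of Wald's identity gives

$$E_\mu(\tau\wedge t)\le E_\mu\tau'+\sum_{i\in s}E_\mu q_i+\frac{N\delta_b}{1-\delta_b}\big(E_\mu(\tau\wedge t)+b\big).$$

We can make $\delta_b$ arbitrarily small while keeping $\bar G(b)>0$. Rearrange and let $t\to\infty$. □

### 6. Identification of the limit

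Fix $\lambda>0$, and from now on take $\epsilon=\lambda\rho^{-d}$ and $\chi=1$. Since $\epsilon\pi(Tr)/\Phi\to\lambda\beta$, (A1) gives, uniformly in $f$,

$$\lambda\beta\,\bar\pi(f-Rf)=\eta(Rf)+o(1).\tag{A7}$$

Let $h(x)=R1_{Tr}(x)=1-E_xe^{-\epsilon\tau}$ and $\bar h=\bar\pi(h)$.

***Lemma 6:*** Under (A), $\nu_s(|h-\bar h|)\to0$ for every $s\in Tr$.

***Proof:*** By Lemma 4(b) with $\varphi=|\cdot-\bar h|$, it is enough to prove $\bar\pi(|h-\bar h|)\to0$. Write $H(s,z)=H_s(z)$. Lemma 2 gives $\bar\pi(|h-H|)\to0$. So it suffices to show that $H$ is within $o(1)$ of a constant in $L^1(\bar\pi)$.

*Case 1: $G$ has a density.* Then $\eta$ is a finite mixture of laws covered by Lemma 4(b), so

$$\eta(Rf)=\bar\pi(Rf)+o(1).\tag{A8}$$

With $c=\lambda\beta/(1+\lambda\beta)$, equation (A7) becomes $\bar\pi(Rf)=c\,\bar\pi(f)+o(1)$.

Suppose that $f$ depends only on $(s,z)$, and put $\check f(s,z)=f(s,\check z)$. Time reversal (Lemma 1(c)) gives

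$$\bar\pi(fh)=\bar\pi(R\check f)=c\,\bar\pi(f)+o(1).$$

Taking $f=1_{\{H>c\}}$ and $f=1_{\{H\le c\}}$ on $Tr$ yields $\bar\pi(|H-c|)\to0$.

*Case 2: $F$ has a density.* Regard each $H_s$ as a function of all $N$ backoff timers. For $s\in Tr$, $j\in U(s)$ and fixed $L$, Lemma 3 and averaging over $q$ give

$$\frac1L\,E\sum_{u\in\omega_j}|H_s(z(0))-H_{s+j}(z(u))|\to0 .$$

We use the following form of the renewal theorem [15]. If $F$ has a density and finite mean, the pair (age, residual life) converges to $\Lambda$ in total variation from any initial value. Apply it forward from time $0$ to the links of $U(s)$ other than $j$, and backward from the expiry at $u$ to link $j$. Letting $L\to\infty$ after $\rho\to\infty$, we obtain

$$E|H_s(z)-H_{s+j}(z')|\to0 .$$

Here $z\sim\Lambda$, and $z'$ is $z$ with the coordinates in $U(s)$ resampled independently.

Let $\Pi_s$ denote averaging over those coordinates. By Jensen's inequality, the four functions $H_s$, $\Pi_sH_{s+j}$, $\Pi_sH_s$ and $H_{s+j}$ differ by $o(1)$ in $L^1(\Lambda)$. By connectedness, all the $H_s$ agree up to $o(1)$, and each is changed by only $o(1)$ when we apply $\prod_{s'\in Tr}\Pi_{s'}$.

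The result of this averaging is a constant. Indeed, a link that lies in no $U(s')$ never counts down before $\tau$, so $h$ does not depend on its backoff timer. □

***Lemma 7:*** Under (A), $\eta(h)=\theta\bar h+o(1)$.

***Proof:*** If $G$ has a density, this follows from (A8) and Theorem 2, whose assertions about $\theta$ are proved independently in Appendix B. So assume that $F$ has a density.

Start from $\eta$, and let the process continue after $\tau$. Call a transmission *smooth* if it starts after time zero and its length lies outside a fixed Lebesgue-null set carrying the singular part of $G$. Let $t_n$ be the time of the $n$th transition. Fix $n_0$, and let $\kappa$ be the first $n\ge n_0$ such that all transmissions in progress at $t_n$ are smooth.

*The variables $t_\kappa$ and $\kappa$ are tight, uniformly in $\rho$.* Some timer is always running, so $t_{n_0}$ is tight. The number of starts of a link by time $t$ is at most one plus the renewal count of its transmission lengths, a bound free of $\rho$.

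Choose $b$ with $N\,E(T-b)^+<1/2$. By the law of large numbers, all $q_i$ are at most $b$ during at least half of $[0,t]$, with probability tending to one as $t\to\infty$, uniformly in $\rho$.

From any stopping time at which all $q_i\le b$, there is a fixed positive probability that every transmission starting in the next $b$ time units is smooth. It suffices that a fixed number of the next lengths of each link be smooth and bounded below. After those $b$ units, only smooth transmissions are in progress. Repeated trials show that $t_\kappa$ is tight, and the bound on starts then shows that $\kappa$ is tight.

*The remaining times at $t_\kappa$ are uniformly absolutely continuous.* Fix $n$, the initial pair $(s,i)$, and the number of transitions made by each link among the first $n$. This fixes the state $s'$ at $t_n$ and which draw each link then holds.

On this event, the first $n$ transitions are unchanged if the current draws are replaced by $\infty$. So the amounts already used from the current draws are functions of the earlier draws alone. The current draws are independent of the earlier ones and of each other. Restricted to smooth transmissions, each has one of three densities: that of $F$, the initial density $\bar F$, or that of the absolutely continuous part of $G$.

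Up to an arbitrarily small $L^1$ error, each such density is bounded and supported in an interval $[0,b']$ on which the corresponding tail is bounded below. All its left translates are then bounded on $(0,\infty)$ by one multiple of that tail. Summing over the finitely many choices above, we get, for every $\delta>0$ and every measurable set $D$ of remaining times,

$$P_\eta\big(\kappa=n,\ S_{t_n}=s',\ (q,r)_{t_n}\in D\big)\le\delta+C_{n,\delta}\,\nu_{s'}(D),$$

uniformly in $\rho$.

*Conclusion.* The function $h$ depends only on the state and the remaining times. The two facts above and Lemma 6 give $E_\eta[|h(X_{t_\kappa})-\bar h|;K>\kappa]\to0$. Since $\epsilon t_\kappa\to0$ in probability, the strong Markov property yields

$$\eta(h)=\bar h\,P_\eta(K>\kappa)+o(1).$$

For every $n$,

$$P_\eta(K>n)-P_\eta(\kappa>n)\le P_\eta(K>\kappa)\le P_\eta(K>n_0).$$

So all limit points of $P_\eta(K>\kappa)$ lie in $[\theta,\theta_{n_0}]$. Let $n_0\to\infty$. □

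We can now finish the proof of Theorem 1. By (A7) and Lemma 7, $\lambda\beta(1-\bar h)=\theta\bar h+o(1)$. Lemmas 6 and 7 then give, for every initial law $\mu$ and every $\lambda>0$,

$$E_\mu e^{-\lambda\tau/\rho^d}\to\frac{\theta}{\theta+\lambda\beta},\qquad E_\eta e^{-\lambda\tau/\rho^d}\to1-\theta+\frac{\theta^2}{\theta+\lambda\beta}.$$

Admissible laws exist: condition $\nu_s$ on all $q_i\le1$. For such a law, Lemma 5 shows that $\tau/\rho^d$ is tight, which forces $\theta>0$. The continuity theorem for Laplace transforms gives (i) and (iii).

For (ii), Fatou's lemma gives $\liminf E_\mu\tau/\rho^d\ge\beta/\theta$. In Lemma 5, $\tau'\le\tau$ and $\tau'/\rho^d$ is uniformly integrable, so (i) gives $\limsup E_\mu\tau'/\rho^d\le\beta/\theta$. Hence $\limsup E_\mu\tau/\rho^d\le(1+\delta)\beta/\theta$ for every $\delta>0$. □

## APPENDIX B: PROOF OF THEOREM 2

*1) $G$ has no atom.* Start from $\eta$, and count the initial remaining transmission times as lengths. Fix all draws, and take $\rho$ so large that the order of the first $n$ transitions is constant.

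A state with $U(s)\ne\emptyset$ lasts a time $O(1/\rho)$. So the time of a start has the same limit, as $\rho\to\infty$, as the time of the preceding transition. By induction, every limiting transition time is a sum of lengths of distinct completed transmissions. For an end, the sum includes the length of that transmission, which occurs in no earlier sum.

The lengths are independent and atomless, and there are only countably many such sums. So almost surely the limiting end times are positive and distinct.

It follows that, for large $\rho$, every end among the first $n$ transitions occurs in a state with $U(s)=\emptyset$. Such a state of $Tr$ has more than $l$ links, so the end is not an exit. Thus $\theta_n=1$ for every $n$.

*2) $G$ has an atom at $t_*$, and $F$ is not a point mass.* Choose $b>\delta>0$ with $F((\delta,b])>0$ and $\bar F(b+2\delta)>0$. Let $(s,i)$ be the pair selected by $\eta$, and fix a maximal independent set $s'\supset s$. The following event has a positive probability that does not depend on $\rho$:

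- $q_i=t_*$, and the other initial $q_j$ lie in fixed disjoint compact subintervals of $(0,t_*)$;
- $r_j<\delta$ for $j\in s'\setminus s$, and $r_j>b+2\delta$ for $j\notin s'$;
- for each link of $s'$, the next length drawn is $t_*$ and the next backoff drawn lies in $(\delta,b]$.

For large $\rho$, the links of $s'\setminus s$ all start before time $\delta/\rho$. Each link $j\in s\setminus\{i\}$ then ends once before $t_*$, pauses for at most $b/\rho$, and restarts. These pauses are disjoint. Finally, link $i$ and all links of $s'\setminus s$ end during $[t_*,t_*+\delta/\rho]$, and none of them restarts within this interval.

No link outside $s'$ can interfere. It counts down by at most $\delta$ at the beginning and by at most $\delta$ at the end. It counts down during the pause of $j$ only if $j$ is its only neighbor in $s'$, so during at most one pause. Its total countdown is therefore at most $b+2\delta$.

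The process thus reaches $s\setminus\{i\}\notin Tr$ within $2N$ transitions, and $\theta\le\theta_{2N}<1$.

Under (A), an atom of $G$ forces $F$ to have a density. The last assertion of Theorem 2 therefore follows from (3). □

## APPENDIX C: PROOF OF THEOREM 3

Until $\tau$, links 1 and 3 evolve independently, and $\tau$ is the first time that both are idle.

*(a)* An exit within a bounded number of transitions, for all large $\rho$, requires an end of link 1 and an end of link 3 with the same limiting time. Almost surely, this happens only if both links have sent the same number of packets and all these packets have the atomic length.

Suppose that the two current transmissions start a time $a/\rho$ apart, and let $\phi(a)$ be the probability of such an exit. With probability $p^2$, both have the atomic length. The leading link then draws a backoff $B$, and the exit occurs if $B>a$. Otherwise the other link draws $B'$, and the new lag is $a-B+B'$. Hence

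$$\phi(a)=p^2\Big(e^{-a}+\int_0^ae^{-b}\,E\phi(a-b+B')\,db\Big).$$

Since $p<1$, the right side is a contraction in the supremum norm. Substitution shows that the unique bounded solution is $\phi(a)=p^2e^{-\gamma a}$, where $\gamma=\sqrt{1-p^2}$.

Under $\eta$, the first lag is exponential with mean one. So $1-\theta=p^2/(1+\gamma)=1-\gamma$.

*(b)* By symmetry, assume $q_1<q_3$, and put $y=q_3-q_1\in(0,1)$. For $n\ge0$, let $e_n$ and $e'_n$ be the successive end times of links 1 and 3 when they run independently. Let $B_n$ and $B'_n$ be the backoffs drawn at these times. Then

$$D_n:=e'_n-e_n=y+\rho^{-1}\sum_{i<n}(B'_i-B_i).$$

Let $n^*$ be the first $n\ge1$ such that $D_{n-1}<B_{n-1}/\rho$ or $D_n>1$. In the first case, link 3 ends during the backoff of link 1, and $\tau=e'_{n^*-1}$. Otherwise, link 1 ends during the backoff of link 3, and $\tau=e_{n^*}$.

Since $F$ has bounded support, $\tau=n^*(1+O(1/\rho))+O(1)$, and $D_{n^*}$ is within $O(1/\rho)$ of $\{0,1\}$.

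The sequence $D_n(1-D_n)+2\sigma^2n/\rho^2$ is a martingale, and $D_{n\wedge n^*}$ is bounded. Optional stopping gives

$$E[n^*\mid y]=\frac{\rho^2y(1-y)}{2\sigma^2}+O(\rho),$$

uniformly in $y$. In equilibrium, $q_1$ and $q_3$ are independent and uniform on $(0,1)$. So $y$ has density $2(1-y)$ and $E[y(1-y)]=1/6$, which gives $E\tau=\rho^2/(12\sigma^2)+O(\rho)$. □
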